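# The Approximation Threshold for Submodular Rewards on $p$-Systems with Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a monotone submodular reward of curvature $\kappa$ over a $p$-system, subject to a fixed number of linear budgets. We give a randomized polynomial-time algorithm whose approximation factor is, up to any $\varepsilon>0$,
$$\alpha(p,\kappa)=(1-\kappa)\,\frac{1-e^{-p}}{p}+\kappa\,\frac{1-e^{-(p+1)}}{p+1}.$$
The factor does not depend on the number of budgets. For every real $p\ge3$ and every $\kappa\in[0,1]$ it is the exact threshold: with a sufficiently large constant number of budgets, any better factor requires exponentially many oracle calls. As an application, we obtain a constant-factor guarantee for tours with submodular rewards and a metric length budget, exceeding the budget by a factor of at most $5/2$.

## I. Introduction

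Many selection and routing problems ask for an independent set of maximum reward in a $p$-system. Examples include matchings, intersections of $p$ matroids, and subsets of traveling salesman tours [2]. The greedy algorithm achieves $1/p$ for linear rewards [3] and $1/(p+1)$ for monotone submodular rewards [4], [5]. Building on [6], Jawaid and Smith [1] gave the bound $1/(p+\kappa)$ for rewards of curvature $\kappa$, and used it to plan tours for a mobile sensor.

A sensor also has limited time and energy. Jawaid and Smith state the version of their problem with a budget on cost. They then analyze a weighted difference of reward and cost instead, with an additive error that grows with the number of vertices. This leaves a basic question: how much of the greedy guarantee survives when budgets must be respected?

For simpler constraints the answer is known. The factor $1-1/e$ is attainable with one budget [7]. Up to $\varepsilon$, it is attainable with any fixed number $d$ of budgets [8], even together with a matroid [9]. For the intersection of $p$ matroids, contention resolution gives $\Omega(1/p)$ for fixed $d$ [10]. For $p$ matroids and *one* budget, Sarpatwar, Schieber and Shachnai [11] obtain $(1-e^{-(p+1)})/(p+1)$ by local exchanges.

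General $p$-systems have no local exchange property. For them, Badanidiyuru and Vondrák [12] obtain $1/(p+2d+1)-\varepsilon$, improved to $1/(p+\frac74d+1)-\varepsilon$ in [13]. These algorithms are fast, but their factors tend to zero as $d$ grows. The oracle lower bounds in this line of work make no use of budgets. They are $1/p$ for linear rewards [12] and $1-e^{-1/p}$ for submodular rewards [14].

*Contributions:* We give an algorithm with factor $\alpha(p,\kappa)-\varepsilon$ for every $p\ge1$ and every fixed $d$. We prove a matching lower bound for every $p\ge 3$ and every curvature. In particular, the threshold is $(1-e^{-p})/p$ for linear rewards and $(1-e^{-(p+1)})/(p+1)$ for general submodular rewards. Budgets therefore put the greedy factors out of reach, but only by an amount exponentially small in $p$. For a 3-system with two budgets, the guarantee for general rewards rises from $0.133$ to $0.245$.

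The algorithm rests on a new rounding theorem, which plays against an adversary who may save up its power to block elements. The lower bound turns such an adversary into one fixed $p$-system, by coupling instances at geometrically growing scales.

Several supporting ideas come from earlier work. We use the curvature decomposition of [15], partial enumeration [7], [8], the cutting-plane approach of [16], the Poisson-clock estimate of [17], and pessimistic estimators [18]. The blocking pattern in our hard instance is modeled on the online lower bound of [19]. The optimum is hidden in the manner of [20], [12], [14].

*Organization:* Section II collects definitions, and Section III states the problem and the main theorems. Section IV proves the rounding theorem. Section V gives the complete algorithm. Section VI proves tightness, and Section VII treats tours.

## II. Preliminaries

### A. Independence systems

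An *independence system* $(E,\mathcal F)$ is a nonempty family of subsets of a finite set $E$, closed under taking subsets. We write $S+e$ for $S\cup\{e\}$ and $y(A)$ for $\sum_{e\in A}y_e$.

**Definition 2.1.** For real $p\geq1$, the system is a *$p$-system* if $|T|\le p|S|$ whenever $S$ is a maximal independent subset of some $X\subseteq E$ and $T\subseteq X$ is independent.

For $S\in\mathcal F$, define
$$\operatorname{sp}(S)=S\cup\{e:S+e\notin\mathcal F\}.$$
This set grows with $S$, and $S$ is a maximal independent subset of it. Hence, in a $p$-system,
$$|O\cap \operatorname{sp}(S)|\le p|S|\qquad\text{for all }O,S\in\mathcal F.\tag{1}$$

### B. Submodularity

Write $f(A\mid S)=f(S\cup A)-f(S)$. A function $f$ is *submodular* if $f(e\mid S)\ge f(e\mid S')$ for $S\subseteq S'$ and $e\notin S'$. A *reward* is a monotone submodular function with $f(\emptyset)=0$. It has *curvature at most $\kappa$* if $f(e\mid E\setminus\{e\})\ge(1-\kappa)f(e)$ for all $e$.

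As in [15], put $\ell_e=f(e\mid E\setminus\{e\})$ and $g(S)=f(S)-\ell(S)$. Then $g$ is a reward, and $\ell(S)\ge(1-\kappa)f(S)$. The function $\rho(x)=(1-e^{-x})/x$ is decreasing, so
$$\Phi(S):=\rho(p+1)\,g(S)+\rho(p)\,\ell(S)\ \ge\ \alpha(p,\kappa)f(S).\tag{2}$$

### C. Convex extensions

For a set function $V$ and $z\in[0,1]^E$, let
$$\widehat V(z)=\int_0^1V(\{e:z_e<u\})\,du .$$
This is the Lovász extension of $V$ evaluated at $\mathbf 1-z$, and it is convex when $V$ is submodular [21]. For any $V$ it is continuous and piecewise linear. On each piece, every partial derivative is a difference of two values of $V$.

**Lemma 2.2.** *Let $Q(z)-\|z\|^2/(2n)$ be convex on a box, and let $z^*$ minimize $Q$ there. If $\Delta$ is $(\sqrt n/M)$-Lipschitz in the Euclidean norm, then*
$$\min(Q+\Delta)\ge Q(z^*)+\Delta(z^*)-\frac{n^2}{2M^2}.$$

*Proof.* At distance $t$ from $z^*$, strong convexity gives $Q\ge Q(z^*)+t^2/(2n)$. Also $\Delta\ge\Delta(z^*)-t\sqrt n/M$. Minimize the sum over $t$. ∎

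## III. Problem Formulation

We are given a $p$-system on $n$ elements by an independence oracle, and a reward $f$ of curvature at most $\kappa$ by a value oracle. We are also given nonnegative cost vectors $c_1,\dots,c_d$ and budgets $B_1,\dots,B_d\ge0$. A set $S$ is *feasible* if $S\in\mathcal F$ and $c_j(S)\le B_j$ for every $j$. Let $\mathrm{OPT}$ be the largest reward of a feasible set.

**Theorem 3.1.** *Fix $p\ge1$, $d\ge1$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that uses $n^{O(d^3/\varepsilon^3)}$ oracle calls and arithmetic operations and returns a feasible set of expected reward at least $(\alpha(p,\kappa)-\varepsilon)\mathrm{OPT}$. It does not need to know $\kappa$.*

**Theorem 3.2.** *Fix $p\ge3$, $\kappa\in[0,1]$ and $\varepsilon\in(0,1)$. There is a constant $d$ such that every randomized $(\alpha(p,\kappa)+\varepsilon)$-approximation algorithm for instances with $d$ budgets makes $2^{\Omega(n)}$ oracle calls in the worst case, for infinitely many $n$.*

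## IV. A Rounding Strategy

In this section $(E,\mathcal F)$ is any independence system with $|E|\le n$. We take $f=g+\ell$, where $g$ is a reward, $\ell\ge0$ is linear, and $f(e)\le1$ for all $e$. We are given $y\in[0,1]^E$ and $\beta\in[0,pn]$. An independent set $S$ is a *violation* if
$$y(\operatorname{sp}(S))>p|S|+\beta.$$
We look for either a violation or a valuable independent subset of a random sample of $y$. Staying inside such a sample will later control all budgets at once.

### A. The potential

Let $M=\lceil4pn^3\rceil$. Each element $e$ has $M$ coins, each showing heads with probability $q_e=y_e/M$. An element can be selected only by tossing one of its coins and obtaining heads.

A *state* consists of the selected set $S$, the number $k_e$ of unused coins of each element, and a price $\theta\ge0$. Let $U=E\setminus\operatorname{sp}(S)$ be the set of elements that can still be added.

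To evaluate a state, take independent imaginary coins $\xi_{e,i}$ with the same probabilities, and put
$$R_t=\{e:\ \xi_{e,i}\text{ shows heads for some }1\le i\le\min(t,k_e)\}.$$
Let $T$ be an independent random horizon with $\Pr[T\ge t]=\lambda^t$ for integers $t\ge0$, where $\lambda=M/(M+p)$. Then
$$\mathbb E T=M/p,\qquad \Pr[T\ge t]=(M/p)\Pr[T=t-1]\quad(t\ge1).\tag{3}$$
For $C\subseteq E$, define
$$V(C)=\ell(S)+\mathbb E\,g\big(S\cup(R_T\cap C)\big)+\sum_{e\in C}\ell_e\,q_e\,\mathbb E\min(T,k_e).$$
This function is submodular, and $V(\emptyset)=f(S)$. The *potential* of the state is
$$W=\min\{Q(z):z\in[0,1]^E,\ z=1\text{ on }\operatorname{sp}(S)\},$$
where
$$Q(z)=\widehat V(z)+\theta\big(y\cdot z-p|S|-\beta\big)+\frac{\|z\|^2}{2n}.$$

Informally, $V(C)$ forecasts the final reward when only $C$ remains available. The vector $z$ describes what an adversary blocks. The adversary pays $\theta$ per unit of $y$-mass and receives $p$ units for each selected element.

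### B. The algorithm

> **Algorithm 1: Rounding**
>
> 1. Set $S=\emptyset$, $\theta=1/p$, and $k_e=M$ for all $e$.
> 2. While $\theta>0$ and $S$ is not a violation, estimate the expected potential after each move below, and make the best move.
>    - *Lower:* decrease $\theta$ by $1/(pM)$.
>    - *Toss $e$*, for $e\in U$ with $k_e\ge1$: use one coin of $e$, and add $e$ to $S$ on heads.
> 3. Return $S$.

Let $V_0$ denote $V(E)$ in the initial state.

**Theorem 4.1.** *Algorithm 1 runs in polynomial time and returns $S\in\mathcal F$ with*
$$\mathbb E f(S)+n\Pr[S\text{ is a violation}]\ \ge\ V_0-\beta/p-1.$$
*Moreover, $S\subseteq R^*$ for a random set $R^*$ that contains each $e$ independently with probability at most $y_e$.*

We need two lemmas. For $e\in U$, define
$$\mu_e(t)=\ell_e+\mathbb E\,g\big(e\mid S\cup(R_t\cap U)\big),\qquad \pi_e=\sum_{t<k_e}\Pr[T=t]\,\mu_e(t).$$

**Lemma 4.2.** *For every $Y\subseteq U$,*
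$$V(U)-V(U\setminus Y)\le\frac1p\sum_{e\in Y}y_e\pi_e .$$

*Proof.* Start from $S\cup(R_T\cap(U\setminus Y))$ and add the elements of $R_T\cap Y$ in the order of their first heads. If the first head of $e$ occurs at time $t$, then $e$ is added to a set containing $S\cup(R_{t-1}\cap U)$. Its contribution to $g$ is therefore at most $g(e\mid S\cup(R_{t-1}\cap U))$.

The variables $\xi_{e,t}$, $R_{t-1}$ and $T$ are independent. Including the linear term, we get
$$V(U)-V(U\setminus Y)\le\sum_{e\in Y}\sum_{t=1}^{k_e}\Pr[T\ge t]\,q_e\,\mu_e(t-1).$$
Now apply (3). ∎

**Lemma 4.3.** *If $\theta>0$ and $S$ is not a violation, then some move has expected new potential at least $W-n^2/(2M^2)$.*

*Proof.* Let $z^*$ attain $W$.

Suppose first that $z^*=0$ on $U$. The move *Lower* adds
$$\Delta(z)=\frac{p|S|+\beta-y\cdot z}{pM}$$
to $Q$. This function is $(\sqrt n/M)$-Lipschitz. Since $y\cdot z^*=y(\operatorname{sp}(S))$, we have $\Delta(z^*)\ge0$. Lemma 2.2 proves the claim.

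Otherwise let $h=\max_{e\in U}z^*_e>0$ and $Y=\{e\in U:z_e^*=h\}$. Decrease all coordinates in $Y$ at unit rate. Then $Q$ initially changes at rate
$$V(U)-V(U\setminus Y)-\theta y(Y)-h|Y|/n,$$
which is nonnegative by optimality. Lemma 4.2 gives $\sum_{e\in Y}y_e(\pi_e-p\theta)>0$. Choose $e\in Y$ with $\pi_e>p\theta$. Then $k_e\ge1$, and we consider the move *Toss $e$*.

*Heads.* The box over which we minimize shrinks. Every set $\{e':z_{e'}<u\}$ arising from the new box is contained in $U\setminus\{e\}$. By submodularity, $V$ increases on each such set by at least $\mathbb E\mu_e(T)$. Hence the new potential is at least
$$W+\mathbb E\mu_e(T)-p\theta.\tag{4}$$

*Tails.* The box is unchanged, and $V(C)$ decreases by some amount $D(C)\in[0,1/M]$. Thus $\widehat D$ is $(\sqrt n/M)$-Lipschitz. We have $D(C)=0$ when $e\notin C$. Since $e\in Y$, a set $\{e':z^*_{e'}<u\}$ can contain $e$ only if it equals $U$. Therefore $\widehat D(z^*)\le D(U)$. By Lemma 2.2, the new potential is at least
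$$W-D(U)-\frac{n^2}{2M^2}.\tag{5}$$

To bound $D(U)$, let $R_t^-$ be defined like $R_t$ but without the coin $\xi_{e,k_e}$. Then
$$D(U)=q_e\sum_{t\ge k_e}\Pr[T=t]\Big(\ell_e+\mathbb E\,g\big(e\mid S\cup(R^-_t\cap U)\big)\Big).$$
For $t\ge k_e$, restoring this coin multiplies the expected marginal value of $e$ under $g$ by $1-q_e$. Consequently,
$$(1-q_e)D(U)\le q_e\sum_{t\ge k_e}\Pr[T=t]\,\mu_e(t).$$
Average (4) and (5) with weights $q_e$ and $1-q_e$. The result is at least $W+q_e(\pi_e-p\theta)-n^2/(2M^2)$. ∎

*Proof of Theorem 4.1.* We first explain how to estimate $W$. The term $\mathbb E g(\cdot)$ in $V$ is the mean of a variable in $[0,n]$. By Hoeffding's inequality and a union bound over the $2^{|E|}$ sets, polynomially many samples of $R_T$ approximate all values of $V$ to any inverse-polynomial accuracy, with exponentially small failure probability. The sample average is itself submodular. Projected subgradient descent therefore approximates the resulting convex minimum in polynomial time.

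Since $|W|$ is polynomially bounded, the accuracy can be chosen so that estimation loses at most $n^2/(2M^2)$ per move in expectation. There are at most $(n+1)M$ moves. By Lemma 4.3, the total expected loss of potential is at most $(n+1)n^2/M\le1/2$.

In the initial state, submodularity and (3) give
$$V(E)-V(C)\le\sum_{e\notin C}q_e\,\mathbb ET=y(E\setminus C)/p .$$
Integrating over the sets in the definition of $\widehat V$ gives $\widehat V(z)+y\cdot z/p\ge V_0$. So initially $W\ge V_0-\beta/p$.

In the final state, evaluate $Q$ at $z=\mathbf 1$. If $\theta=0$, then $W\le f(S)+1/2$. Otherwise $S$ is a violation, and $W\le f(S)+n+1/2$. This proves the inequality.

Finally, imagine that all the real coins are tossed in advance. Let $R^*$ be the set of elements with at least one head. ∎

## V. Incorporating Budgets

We now prove Theorem 3.1. Set
$$\delta=\frac{\varepsilon^2}{72d^2},\qquad \zeta=\delta+d\sqrt{2\delta}\le\frac\varepsilon3,\qquad K=\left\lceil\frac{3(12+d+d/\delta)}{\varepsilon}\right\rceil .$$

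### A. Guessing the large elements

Let $O$ be optimal. The algorithm examines all sets of size at most $K$, so we may assume $|O|>K$ and $f(O)>0$. Order $O$ greedily by marginal reward, and let $G$ consist of its first $K$ elements. Scale $f$ so that $f(G)=K$. Then $f(e\mid G)\le1$ for all $e\in O\setminus G$.

Let $b_j=B_j-c_j(G)$, and define
$$E'=\{e\notin G:\ f(e\mid G)\le1,\ c_j(e)\le\delta b_j\text{ for all }j\},\qquad O'=O\cap E'.$$
At most $d/\delta$ elements of $O$ lie outside $G\cup O'$. Budgets with $b_j=0$ impose nothing on $E'$ and are ignored. Scale the others so that $b_j=1$.

We apply Section IV to the system $\mathcal F'=\{A\subseteq E':G\cup A\in\mathcal F\}$, with reward $g'=g(\cdot\mid G)$, linear part $\ell$, and $\beta=(p-1)K+1$. Write $\operatorname{sp}'$ for the span in this system.

Let $\Gamma=\lfloor g'(O')\rfloor$ and $\Lambda=\lfloor\ell(O')\rfloor$, both in $\{0,\dots,n\}$. The function $\Phi$ in (2) is submodular, and its marginal values are at most $1/p$ times those of $f$. Hence
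$$\Phi(O)\le K/p+\rho(p+1)\Gamma+\rho(p)\Lambda+2+d/\delta.\tag{6}$$

### B. A linear relaxation

The vector $y=\mathbf 1_{O'}$ satisfies
$$c_j\cdot y\le1\quad\text{for all }j,\qquad \ell\cdot y\ge\Lambda,\tag{7}$$
$$g'(A)+\sum_{e\in E'}y_e\,g'(e\mid A)\ge\Gamma\quad\text{for all }A\subseteq E',\tag{8}$$
$$y(\operatorname{sp}'(A))\le p|A|+(p-1)K\quad\text{for all }A\in\mathcal F'.\tag{9}$$
Inequality (8) follows from monotonicity and submodularity. Inequality (9) follows by applying (1) to $O$ and $G\cup A$.

A *cut* for $y$ is one of these inequalities that $y$ violates by more than $\delta$. Every violation returned by Algorithm 1 gives a cut of type (9).

In the rest of this section, $R_t$ refers to the initial state of Algorithm 1.

**Lemma 5.1.** *Suppose that (7) gives no cut. Suppose also that, with probability at least $1-1/n$, none of $R_0,\dots,R_{M-1}$ gives a cut of type (8). Then*
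$$V_0\ge\rho(p+1)\Gamma+\rho(p)\Lambda-5 .$$

*Proof.* Put $F_t=\mathbb E g'(R_t)$. Since $\Gamma\le n$, the hypothesis gives
$$F_t+\sum_ey_e\,\mathbb E g'(e\mid R_t)\ge\Gamma-2\qquad(t<M).$$
In round $t+1$, the coin of $e$ is the only head with probability at least $q_e(1-n/M)$. Therefore
$$F_{t+1}-F_t\ge\frac1M\sum_ey_e\,\mathbb E g'(e\mid R_t)-\frac{n^2}{M^2}\ge\frac{\Gamma-3-F_t}{M}.$$
It follows that $F_t\ge(1-(1-1/M)^t)(\Gamma-3)$ for $t\le M$.

Summing geometric series gives
$$\mathbb E\Big[1-(1-\tfrac1M)^{\min(T,M)}\Big]=\frac{1-\lambda^M(1-\frac1M)^M}{p+1},\qquad \frac{\mathbb E\min(T,M)}{M}=\frac{1-\lambda^M}{p}.$$
Both numbers lie in $[0,1]$. Since $\lambda^M\le e^{-p}+p^2/(2M)$, they are at least $\rho(p+1)-p/(2M)$ and $\rho(p)-p/(2M)$, respectively. The claim follows from $\ell\cdot y\ge\Lambda-1$ and $M\ge pn$. ∎

### C. Removing excess cost

**Lemma 5.2.** *Given $S\in\mathcal F'$, we can find in polynomial time $S'\subseteq S$ such that $G\cup S'$ is feasible and*
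$$f(G\cup S)\le Z\,\big(f(G\cup S')+d\big),\qquad Z=\max\{1,\max_jc_j(S)\}.$$
*If $S$ is the output of Algorithm 1 and (7) gives no cut, then $\mathbb EZ\le1+\zeta$.*

*Proof.* Add the elements of $S$ to $G$ in any order, and let $u_e\in[0,1]$ be the successive gains. Every $A\subseteq S$ satisfies $f(A\mid G)\ge u(A)$, with equality for $A=S$.

The linear program
$$\max\{u\cdot x:x\in[0,1]^S,\ c_j\cdot x\le1\text{ for all }j\}$$
has value at least $u(S)/Z$. An optimal vertex has at most $d$ fractional coordinates. Let $S'$ be the set of coordinates equal to one. This proves the first claim.

For the second claim, $c_j(R^*)$ has mean at most $1+\delta$ and variance at most $\delta(1+\delta)\le2\delta$. Its mean absolute deviation is thus at most $\sqrt{2\delta}$. Since $S\subseteq R^*$, summing these deviations gives $\mathbb EZ\le1+\delta+d\sqrt{2\delta}$. ∎

### D. The complete algorithm

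> **Algorithm 2: Maximization with budgets**
>
> Record every feasible set of size at most $K$.
>
> For each feasible $G$ with $|G|=K$ and $f(G)>0$, and each $\Gamma,\Lambda\in\{0,\dots,n\}$, set $y=0$ and perform $\lceil3n(n^2/\delta^2+1)/\varepsilon\rceil$ trials:
>
> 1. Test (7). Sample $R_0,\dots,R_{M-1}$ and test (8) on these sets.
> 2. Run Algorithm 1 with fresh randomness, and test (9) on its output $S$.
> 3. Record the set $G\cup S'$ from Lemma 5.2.
> 4. If a cut was found, project $y$ onto its halfspace and then onto $[0,1]^{E'}$. Abandon the guess if the inequality has no solution.
>
> Return the best recorded set.

*Proof of Theorem 3.1.* All recorded sets are feasible, and the running time is $n^{O(K)}$. Consider the correct guess of $G,\Gamma,\Lambda$.

Every coefficient of $y$ in (7)–(9) lies in $[0,1]$. As in the relaxation method [22], each execution of the update in Step 4 therefore decreases $\|y-\mathbf 1_{O'}\|^2$ by at least $\delta^2/n$. At most $n^2/\delta^2$ trials can find a cut.

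Call a trial *good* if
$$f(G\cup S')+d\ \ge\ v:=\frac{\Phi(O)-12-d/\delta}{1+\zeta}.$$
We claim that, for every $y$, a trial is good or finds a cut with probability at least $1/n$.

Suppose not. Then $v>0$, and the hypotheses of Lemma 5.1 hold. Combining that lemma with Theorem 4.1 and (6), we get
$$\begin{aligned}\mathbb Ef(G\cup S)+n\Pr[\text{violation}]&\ge K/p+\rho(p+1)\Gamma+\rho(p)\Lambda-7\\&\ge\Phi(O)-9-d/\delta .\end{aligned}$$
On the other hand, $f(G\cup S)\le n$ always, and $f(G\cup S)\le Zv$ in a trial that is not good. So the left side is at most $(1+\zeta)v+2=\Phi(O)-10-d/\delta$. This contradiction proves the claim.

The expected number of trials up to the first good one is thus at most $n(n^2/\delta^2+1)$. By Markov's inequality, a good trial occurs with probability at least $1-\varepsilon/3$. Since $\Phi(O)\le f(O)$ and $K\le f(O)$, a good trial records a set of reward at least
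$$\Phi(O)-\Big(\zeta+\frac{12+d+d/\delta}{K}\Big)f(O)\ \ge\ \Big(\alpha(p,\kappa)-\frac{2\varepsilon}3\Big)f(O).$$
The theorem follows. ∎

## VI. Tightness of the Bound

We first describe the idea informally. Divide the elements into classes. Each class contains $L$ hidden optimal elements and has a budget of $L$ selections. As elements are selected, an adversary blocks the least-used classes, at a rate of $p$ optimal elements per selection. At best, a fraction $e^{-pt}$ of the classes then reach $tL$ selections. If the marginal reward at that point is $1-\kappa+\kappa e^{-t}$, the fraction of the optimum collected is
$$\int_0^1e^{-pt}(1-\kappa+\kappa e^{-t})\,dt=\alpha(p,\kappa).$$

This adversary does not directly define a $p$-system, because a very small set can block a region containing much larger independent sets. We use a sequence of scales. Early blocking at one scale occurs only for sets that are large compared with the preceding scales.

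### A. The instances

Put $u_0=0.34$. Choose $r\in[2.99,p)$ with $\alpha(r,\kappa)\le\alpha(p,\kappa)+\varepsilon/4$. Choose an integer $J\ge2$ with $6/(J+2)\le\varepsilon/8$.

Since $p\ge3$, we have $\frac23pr>r+1/u_0$. We can therefore choose a large multiple $m$ of $2^J$, and then a rational $\gamma\in(0,\varepsilon/16]$, such that
$$\Big(\frac23-\frac{2J}m\Big)pr\ge r+\frac1{u_0},\qquad pr\Big(\frac{3J}m+\gamma\Big)\le p-r,\qquad r\gamma d\le m,\tag{10}$$
where $d=m(3/2)^{J-1}$. These parameters are constants. Let $L$ be a large integer such that $\tau=\gamma L$ is an integer.

**Elements and budgets.** There are $d$ disjoint classes, each of size $\lceil2eD/\gamma\rceil L$, where $D=\max\{d,1+\ln(1/\gamma)\}$. They are grouped into $J$ scales, so that the first $j$ scales contain $N_j=m(3/2)^{j-1}$ classes. Let $P_j$ be the union of those classes, with $P_0=\emptyset$.

Every class $C$ has the budget $|S\cap C|\le L$. The hidden set $O$ contains $L$ elements of each class. The *visible count* of $S$ in $C$ is
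$$x_C=|(S\cap C)\setminus O|+\min\{|S\cap C\cap O|,\tau\}.$$

**Independent sets.** Call $s\in[0,L]^J$ *admissible* if $s_1\ge u_0L$, and if $s_i\ge u_0L$ whenever $s_{i+1}>0$. Admissible vectors are closed under coordinatewise minimum and maximum. They also remain admissible when all coordinates after an index $a\ge1$ are set to zero. Define
$$\sigma_i(S,t)=\sum_{C\text{ in scale }i}\big(L\,\mathbf 1[x_C<t]-r\min\{x_C,t\}\big),\qquad \sigma(S,s)=\sum_{i=1}^J\sigma_i(S,s_i).$$
A set $S$ is independent if it satisfies both of the following conditions.

- **(I1)** $\sigma(S,s)\ge0$ for every admissible $s$.
- **(I2)** For every $j$, either $S\cap P_j\subseteq O$ or $|S\cap P_j|\le LN_j/r$.

Both conditions pass to subsets. For $S=O$, every visible count is $\tau\le L/r<u_0L$. Hence $\sigma(O,s)\ge Lm-r\tau d\ge0$, and $O$ is feasible.

**Reward.** Let $w_i=(2/3)^{i-1}$, and define
$$g_C(S)=L\min\Big\{1-\gamma,\ 1-\Big(1-\frac1L\Big)^{x_C}\Big(1-\frac{|S\cap C|-x_C}{L}\Big)\Big\},$$
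$$f(S)=\sum_{i=1}^Jw_i\sum_{C\text{ in scale }i}\big((1-\kappa)|S\cap C|+\kappa\,g_C(S)\big).$$

Let $a$ and $h$ count the elements of $S\cap C$ outside and inside $O$. The product in $g_C$ is the product of
$$(1-1/L)^a\qquad\text{and}\qquad(1-1/L)^{\min(h,\tau)}\big(1-(h-\tau)_+/L\big).$$
These are nonnegative, decreasing, convex sequences in $a$ and $h$. One minus their product is therefore monotone and submodular, and truncation preserves both properties.

Every singleton in $C$ has $g_C$-value one. Thus $f$ is a reward of curvature at most $\kappa$. Let $F=Lm(J+2)/3$, which is $L$ times the total weight of the classes. Then $f(O)\ge(1-\gamma)F$.

### B. The instances are $p$-systems

**Lemma 6.1.** *For large $L$, conditions (I1) and (I2) define a $p$-system.*

*Proof.* Let $S$ be a maximal independent subset of $X$, and let $T\subseteq X$ be independent. We may assume $X\ne S$. All visible counts below refer to $S$.

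Let $a$ be the largest index at which some $S+e$, with $e\in X\setminus S$, fails (I2). Put $a=0$ if there is none. Every element that causes such a failure lies in $P_a$. If $a\ge1$, then $|S\cap P_a|+1>LN_a/r$, while $|T\cap P_a|\le LN_a$. In all cases,
$$|T\cap P_a|\le r|S\cap P_a|+r.\tag{11}$$
If $X\setminus S\subseteq P_a$, then $|S|\ge Lm/r-1$, and (11) gives $|T|\le r|S|+r\le p|S|$ for large $L$.

Otherwise, for each $e\in X\setminus(S\cup P_a)$, choose an admissible $s^e$ with $\sigma(S+e,s^e)<0$. Adding one element lowers $\sigma$ by at most $L+r\le2L$, so $\sigma(S,s^e)\le2L$. If $e$ lies in class $C$ of scale $i$, then $x_C<s_i^e$, since otherwise adding $e$ would not change $\sigma$.

For each scale $i$ containing such elements, keep the vector $s^e$ of one of them with the largest $s_i^e$. Let $s$ be the coordinatewise maximum of these at most $J$ vectors. For admissible $s',s''$, condition (I1) gives
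$$\sigma(S,s'\vee s'')=\sigma(S,s')+\sigma(S,s'')-\sigma(S,s'\wedge s'')\le\sigma(S,s')+\sigma(S,s'').$$
Therefore
$$\sigma(S,s)\le2JL.\tag{12}$$

Call a class $C$ of scale $i$ *low* if $x_C<s_i$. Every element of $X\setminus(S\cup P_a)$ lies in a low class. Let $b>a$ be the index of the last nonzero coordinate of $s$, and put $\nu=|S\cap P_b|$. Since $X\setminus S\subseteq P_b$, it suffices to prove $|T\cap P_b|\le p\nu$.

By (12), there are at most $r\nu/L+2J$ low classes. The scales with $s_i\ge u_0L$ contain at least $\frac23N_b$ classes, and at most $\nu/(u_0L)$ of these are not low. Hence
$$\tfrac23LN_b\le(r+1/u_0)\nu+2JL .$$
Using $N_b\ge m$ and the first inequality of (10), we obtain
$$LN_b\le pr\,\nu.\tag{13}$$
If $T\cap P_b\not\subseteq O$, then (I2) and (13) give $|T\cap P_b|\le p\nu$, as required.

It remains to consider $T\cap P_b\subseteq O$. We have $\sum_{i\le a}\sigma_i(S,s_i)\ge0$, by (I1) when $a\ge1$ and trivially when $a=0$. Subtract this from (12). With both sides restricted to scales $a+1,\dots,b$, we get
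$$L\cdot\#\{\text{low classes}\}\le r\sum_Cx_C+2JL .$$
A low class contains at most $L$ elements of $T$. In any other class of these scales, $T\cap C\subseteq S\cap C\cap O$, so
$$|T\cap C|\le\tau+|S\cap C|-x_C.$$
Summing these bounds and adding (11), we obtain
$$|T\cap P_b|\le r\nu+r+2JL+\tau N_b\le r\nu+\Big(\frac{3J}m+\gamma\Big)LN_b\le p\nu .$$
The last step uses (13) and the second inequality of (10). ∎

### C. Sets that miss the optimum

Call $S$ *generic* if $|S\cap C\cap O|\le\tau$ for every class $C$. In that case $x_C=|S\cap C|$.

**Lemma 6.2.** *For large $L$, every generic feasible set satisfies $f(S)\le(\alpha(p,\kappa)+\varepsilon/2)f(O)$.*

*Proof.* For $u\in[0,1]$, define
$$\varphi(u)=(1-\kappa)u+\kappa(1-e^{-u}),\qquad H(u)=\int_u^1e^{-r(t-u)}\varphi'(t)\,dt .$$
Then $H(0)=\alpha(r,\kappa)$, $H(1)=0$, and $H'=rH-\varphi'<0$. Consequently,
$$\int_0^1\big(\mathbf 1[u<v]-r\min\{u,v\}\big)(-H'(v))\,dv=H(u)-r\int_0^uH(t)\,dt=H(0)-\varphi(u).\tag{14}$$

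We also have $H(u_0)\ge\frac23H(0)$. To see this, treat the two terms of $\varphi$ separately. Their ratios $H(u_0)/H(0)$ are
$$\frac{1-e^{-0.66r}}{1-e^{-r}}\qquad\text{and}\qquad e^{-0.34}\,\frac{1-e^{-0.66(r+1)}}{1-e^{-(r+1)}}.$$
Both increase with $r$, by concavity of $x^{0.66}$. At $r=2.99$ they exceed $0.86$ and $0.673$, respectively.

For $0<\theta<w_2H(0)$, put
$$s_i(\theta)=\begin{cases}L\,H^{-1}(\theta/w_i)&\text{if }\theta<w_iH(0),\\0&\text{otherwise.}\end{cases}$$
This vector is admissible, because $s_2(\theta)>0$ and $w_{i+1}H(0)\le w_iH(u_0)$.

Integrate the inequality $\sigma(S,s(\theta))\ge0$ over $\theta$. Scale 1 contributes at most $Lm$. For $i\ge2$, substitute $\theta=w_iH(v)$. The budgets ensure $x_C\le L$, so (14) applies and gives
$$0\le Lm+\sum_{i\ge2}w_i\sum_{C\text{ in scale }i}L\big(H(0)-\varphi(x_C/L)\big).$$

For a generic feasible set, $g_C(S)\le L(1-e^{-x_C/L})+1$. Scale 1 supplies reward at most $Lm$. It follows that
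$$f(S)\le\Big(H(0)+\frac1L\Big)F+2Lm\le\Big(\alpha(p,\kappa)+\frac{3\varepsilon}8+\frac1L\Big)F.$$
Now use $f(O)\ge(1-\varepsilon/16)F$ and $\alpha(p,\kappa)+\varepsilon/2\le1$. ∎

### D. Hiding the optimum

*Proof of Theorem 3.2.* Choose each $O\cap C$ uniformly among the $L$-subsets of $C$. For a fixed $A\subseteq C$ with $|A|\le DL$,
$$\Pr[|A\cap O|\ge\tau]\le\binom{|A|}{\tau}\Big(\frac{L}{|C|}\Big)^\tau\le2^{-\tau}.\tag{15}$$

Define *reference oracles* by putting $O=\emptyset$ in the formulas for $x_C$, $f$, (I1) and (I2). We claim that, on a fixed query $S$, they agree with the true oracles with probability at least $1-d2^{-\tau}$.

Consider an independence query. If $|S|>dL$, both oracles reject by (I2). Otherwise, by (15), $S$ is generic with the stated probability. For a generic set, (I1) is the same in both systems. So is (I2), because $S\cap P_j\subseteq O$ then implies $|S\cap P_j|\le\tau N_j\le LN_j/r$.

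For a value query, consider each class separately. If $|S\cap C|>DL$, then $x_C\ge L\ln(1/\gamma)$, and both versions of $g_C$ equal $(1-\gamma)L$. Otherwise (15) applies. This proves the claim.

Fix the random choices of an algorithm that makes at most $q$ calls, and run it against the reference oracles. Its queries and output do not depend on $O$. Except with probability $(q+1)d2^{-\tau}$, the true run is identical and its feasible output is generic. By Lemma 6.2, the expected ratio of its reward to the optimum is at most
$$\alpha(p,\kappa)+\varepsilon/2+(q+1)d2^{-\tau}.$$
This bound persists after averaging over the algorithm's random choices, and so holds for some fixed $O$. By Lemma 6.1, that instance is valid. Since $\tau=\Theta(n)$, a factor of $\alpha(p,\kappa)+\varepsilon$ requires $q=2^{\Omega(n)}$. ∎

**Remark 6.3.** When $\kappa=0$, the reward does not depend on $O$. The threshold $(1-e^{-p})/p$ therefore holds even when the linear reward is given explicitly.

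## VII. Extension to Tours

We return to the budgeted problem stated in [1]. In a complete undirected graph, the edge sets contained in Hamiltonian cycles form a 2-system [2]. Deciding whether any tour meets a given length budget is NP-hard, so we allow that budget to be exceeded.

**Corollary 7.1.** *Let the edge lengths be metric, and suppose that some tour has length at most $B$. Let $f$ be an edge reward of curvature at most $\kappa$. For fixed $\varepsilon>0$, we can find in polynomial time a tour of length at most $\frac52B$ whose expected reward is at least $\alpha(2,\kappa)-\varepsilon$ times that of any tour of length at most $B$. Here $\alpha(2,\kappa)\ge0.432-0.116\kappa$.*

*Proof.* Theorem 3.1 gives an independent set $S$ of length at most $B$ with the required expected reward. If $S$ is a tour, we are done. Otherwise it is a collection of vertex-disjoint paths, which we complete as in Christofides' algorithm [23].

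Let $X$ consist of the path endpoints and the isolated vertices. Regard each path as a single edge on $X$, with the length of that path. Add a minimum spanning tree on $X$, and then a minimum perfect matching on the vertices of odd degree. Shortcutting a tour of length at most $B$ shows that the tree costs at most $B$ and the matching at most $B/2$.

Take an Euler tour of the resulting multigraph. List the paths in the order and direction in which it traverses them, and list each isolated vertex at its first visit. Join consecutive entries directly, closing the cycle. This gives a Hamiltonian cycle containing $S$. By the triangle inequality its length is at most $\frac52B$, and by monotonicity its reward is at least $f(S)$. ∎

## VIII. Conclusions and Future Directions

We determined the best approximation factor that polynomially many oracle calls can guarantee for submodular rewards on a $p$-system with any fixed number of budgets. For every $p\ge3$ and every curvature, it equals $\alpha(p,\kappa)$. The algorithm attains this factor, up to $\varepsilon$, for all $p\ge1$.

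The lower bound does not cover $1<p<3$. Some restriction on $p$ is necessary, since matroids admit a better factor [9]. Our hard instances also use a number of budgets that grows as $\varepsilon$ decreases, so the threshold for a single budget remains open. Finally, the lower bound concerns general $p$-systems, and the special structure of tours may permit better constants in Corollary 7.1.
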